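\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Opt}{\mathrm{OptComp}}
\newcommand{\Ov}{\mathrm{Ov}}

\title{A Short Proof that the Optimal Composition\\ of Differential Privacy is \#P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murtagh and Vadhan (TCC'16) gave a formula for the best privacy guarantee that holds for every composition of $(\epsilon_1,\delta_1),\ldots,(\epsilon_k,\delta_k)$-differentially private algorithms. They proved that computing it is \#P-complete, even when every $\delta_i$ is zero and $\sum_i\epsilon_i$ is at most any given positive constant. We give a short, self-contained proof of this theorem, including the formula. One identity replaces their chain of four reductions: if the $\epsilon_i$ are proportional to a list of integers, then the number of equal-sum partitions of the list can be read off from two points of the optimal privacy curve. The formula follows by induction from an elementary inequality, with no simulation argument. The only outside result we use is Valiant's theorem on counting perfect matchings.
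\end{abstract}

\section{Introduction}

Differential privacy limits how much the outcome of a data analysis can depend on any one person's record. Two databases are \emph{neighboring} when they differ in at most one row.

\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
A randomized algorithm $M$ is \emph{$(\epsilon,\delta)$-differentially private}, or $(\epsilon,\delta)$-DP, when
\[
\Pr[M(D_0)\in A]\le e^{\epsilon}\Pr[M(D_1)\in A]+\delta
\]
for every event $A$ and all neighboring $D_0,D_1$.
\end{definition}

The \emph{composition} $(M_1,\ldots,M_k)$ runs $k$ algorithms on one database, with independent coins, and publishes all the outputs. Two classical theorems bound its privacy.

\begin{theorem}[Basic Composition \cite{DKMMN06}]
A composition of $k$ algorithms, each $(\epsilon,\delta)$-DP, is $(k\epsilon,k\delta)$-DP.
\end{theorem}

\begin{theorem}[Advanced Composition \cite{DRV10}]
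For each $\delta'\in(0,1)$, such a composition is also $\bigl(\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon(e^\epsilon-1),\ k\delta+\delta'\bigr)$-DP.
\end{theorem}

Neither bound is optimal in general, and both give all the algorithms the same parameters. The best guarantee that follows from arbitrary parameters is
\[
\Opt((\epsilon_1,\delta_1),\ldots,(\epsilon_k,\delta_k),\delta_g)
=\sup_{M_1,\ldots,M_k}\inf\{\epsilon_g\ge0:(M_1,\ldots,M_k)\text{ is }(\epsilon_g,\delta_g)\text{-DP}\},
\]
where $M_i$ ranges over $(\epsilon_i,\delta_i)$-DP algorithms. Kairouz, Oh, and Viswanath \cite{KOV15} determined this quantity when all the pairs $(\epsilon_i,\delta_i)$ agree. Murtagh and Vadhan \cite{MV16} determined it in general and identified its complexity.

\subsection{Our Results}

We give short proofs of the following two theorems. The second is the main theorem of \cite{MV16}, and the first is the formula on which it rests. Write $\epsilon(S)=\sum_{i\in S}\epsilon_i$ and $S^c=[k]\setminus S$.

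\begin{theorem}[Optimal Heterogeneous Composition {\cite[Theorem 1.5]{MV16}}]\label{thm:char}
Let $\epsilon_1,\ldots,\epsilon_k\ge0$ and $\delta_1,\ldots,\delta_k,\delta_g\in[0,1)$. Then $\Opt((\epsilon_1,\delta_1),\ldots,(\epsilon_k,\delta_k),\delta_g)$ is the smallest $\epsilon_g\ge0$ with
\begin{equation}\label{eq:char}
\frac{1}{\prod_{i}(1+e^{\epsilon_i})}\sum_{S\subseteq[k]}\max\bigl\{e^{\epsilon(S)}-e^{\epsilon_g}e^{\epsilon(S^c)},0\bigr\}\le1-\frac{1-\delta_g}{\prod_{i}(1-\delta_i)},
\end{equation}
and is $\infty$ if there is none.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.6]{MV16}}]\label{thm:main}
The problem of computing $\Opt$ is \#P-complete. For every constant $\epsilon>0$, it remains so when restricted to $\delta_1=\cdots=\delta_k=0$ and $\sum_i\epsilon_i\le\epsilon$.
\end{theorem}

The hardness proof in \cite{MV16} starts from a multiplicative partition problem and encodes its integers in the numbers $e^{\epsilon_i}$. It takes $D$th roots to make the $\epsilon_i$ small, passes through three intermediate problems, and rounds the $\epsilon_i$ to rationals. Five separate claims control the precision along the way.

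We encode the integers in the $\epsilon_i$ themselves, as multiples of a small rational $h$. The parameters are then rational and small from the outset. The left side of \eqref{eq:char} is affine in $e^{\epsilon_g}$ for $0\le\epsilon_g\le h$, and by the symmetry $S\leftrightarrow S^c$ its values at the two endpoints determine the number of equal-sum partitions (Lemma~\ref{lem:identity}).

We also supply the error analysis for the binary searches between $\epsilon_g$ and $\delta_g$, which \cite{MV16} leave implicit. It covers all rational inputs, including exponentially large $\epsilon_i$. The approximation algorithm of \cite{MV16} is a separate result that we do not revisit.

\paragraph{Related Work.}
Extracting a count from nearby values of a piecewise linear function is a known technique, and it occurs within the chain of reductions in \cite{MV16}. The closest precedent for Lemma~\ref{lem:identity} is due to Gopalan, Nisan, and Roughgarden \cite[Appendix A]{GNR15}. They count equal-sum partitions from two values of $w\mapsto\mathbb{E}\lvert w\cdot x\rvert$, for uniform $x\in\{\pm1\}^n$. Bhattacharyya et al.\ \cite{BGM24} use a difference of two values to prove that the total variation distance of product distributions is \#P-hard. Their instances are not pairs of randomized responses, so their theorem does not directly give Theorem~\ref{thm:main}.

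Theorem~\ref{thm:char} is proved in \cite{MV16} by simulating every private algorithm from an extremal one, which comes from \cite{KOV15}. Steinke \cite{Ste22} gives another proof of this simulation. We use the same extremal algorithm but build no simulator. Our induction is a special case of the composition theorem for dominating pairs of Zhu, Dong, and Wang \cite[Theorem 10]{ZDW22}; see also \cite{DRS22}. Its one-step inequality, Lemma~\ref{lem:step}, is a dual form of the hypothesis testing description of privacy in \cite{WZ10,KOV15}. Section~\ref{sec:char} is thus a direct derivation from known ideas, and the main simplification is in Section~\ref{sec:hard}.

\section{Technical Preliminaries}

\begin{definition}
The \emph{overlap} of nonnegative functions $f,g$ on a countable set is
\[
\Ov(f,g)=\sum_y\min\{f(y),g(y)\}.
\]
\end{definition}

For distributions $\mu,\nu$, the largest value of $\mu(A)-e^t\nu(A)$ is $\sum_y\max\{\mu(y)-e^t\nu(y),0\}=1-\Ov(\mu,e^t\nu)$. This gives the following restatement of privacy.

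\begin{fact}\label{fact:dp}
An algorithm is $(t,\delta)$-DP if and only if $\Ov(\mu,e^t\nu)\ge1-\delta$ whenever $\mu,\nu$ are its output distributions on neighboring databases.
\end{fact}

As in \cite{MV16}, we write the proofs for discrete outputs. For general outputs, take densities with respect to the sum of the two output laws of each $M_i$ and read the sums as integrals.

\paragraph{The privacy curve.}
Given the parameters of Theorem~\ref{thm:char}, put $E=\sum_i\epsilon_i$ and $Z=\prod_i(1+e^{\epsilon_i})$, so that $e^E\le Z\le2^ke^E$. Define two distributions on subsets of $[k]$ by
\[
P(S)=e^{\epsilon(S)}/Z,\qquad Q(S)=P(S^c).
\]
Under $P$, each $i$ lies in $S$ independently with probability $p_i=e^{\epsilon_i}/(1+e^{\epsilon_i})$. Under $Q$, it does so with probability $\bar p_i=1-p_i$. Let
\[
G(t)=\Ov(P,e^tQ),\qquad \tau=\frac{1-\delta_g}{\prod_i(1-\delta_i)}.
\]
Inequality \eqref{eq:char} says exactly that $G(\epsilon_g)\ge\tau$. Directly from its definition, $G$ is continuous and nondecreasing, $G(t)=1$ for $t\ge E$, and $G(t+\gamma)\le e^\gamma G(t)$ for $\gamma\ge0$.

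\paragraph{Computing real-valued functions.}
We use the model of \cite{MV16}. The inputs are rationals written in binary, together with an integer $q$. The output must have additive error at most $2^{-q}$, and time is measured in terms of the input length plus $q$. Since oracle answers are also approximate, we use binary search in the following form.

\begin{fact}\label{fact:search}
Let $R\ge0$ and $\gamma>0$ be rational, and let $x\in[0,R]$ be unknown. Suppose that for any rational $u\in(0,R)$ a test returns a true statement, either ``$x\ge u-\gamma$'' or ``$x\le u+\gamma$.'' Then $O(\log(2+R/\gamma))$ tests determine $x$ to within $2\gamma$.
\end{fact}

\begin{proof}
Start from $[l,r]=[0,R]$. Test the midpoint and let it replace $l$ or $r$, respectively. This preserves $l-\gamma\le x\le r+\gamma$. Output $l$ once $r-l\le\gamma$.
\end{proof}

\section{Characterization of OptComp}\label{sec:char}

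We bound the overlap for one algorithm and then apply the bound $k$ times. Fix $\epsilon\ge0$ and $\delta\in[0,1)$, and let $p=e^\epsilon/(1+e^\epsilon)$ and $\bar p=1-p$.

\begin{definition}[\cite{KOV15}]
The algorithm $\tilde M_{(\epsilon,\delta)}$ takes a one-bit database and has four outputs. On inputs $0$ and $1$, their probabilities are respectively
\[
\bigl(\delta,\ (1-\delta)p,\ (1-\delta)\bar p,\ 0\bigr)
\qquad\text{and}\qquad
\bigl(0,\ (1-\delta)\bar p,\ (1-\delta)p,\ \delta\bigr).
\]
\end{definition}

This algorithm is $(\epsilon,\delta)$-DP, because the two middle outputs have probability ratios $e^{\pm\epsilon}$ and the other two have total probability $\delta$.

\begin{lemma}\label{lem:step}
Let $\mu,\nu$ be the output distributions of an $(\epsilon,\delta)$-DP algorithm on neighboring databases. For all $a,b\ge0$,
\[
\Ov(a\mu,b\nu)\ge(1-\delta)\bigl(\min\{ap,b\bar p\}+\min\{a\bar p,bp\}\bigr).
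\]
Equality holds for $\tilde M_{(\epsilon,\delta)}$ on the inputs $0,1$.
\end{lemma}

\begin{proof}
The equality is immediate from the definition of $\tilde M_{(\epsilon,\delta)}$. For the inequality, let $c$ be the sum of the two minima. Choosing one entry from each minimum gives
\[
c\le a,\qquad c\le b,\qquad c\le(a+b)\bar p=\frac{a+b}{1+e^\epsilon}.
\]
Let $A=\{y:a\mu(y)\le b\nu(y)\}$, $\alpha=\mu(A)$, and $\beta=\nu(A^c)$, so that $\Ov(a\mu,b\nu)=a\alpha+b\beta$. Privacy for the events $A$ and $A^c$ gives $e^\epsilon\alpha+\beta\ge1-\delta$ and $\alpha+e^\epsilon\beta\ge1-\delta$. If $\alpha\le\beta$, then
\[
a\alpha+b\beta=(a+b)\alpha+b(\beta-\alpha)\ge c(1+e^\epsilon)\alpha+c(\beta-\alpha)=c(e^\epsilon\alpha+\beta)\ge c(1-\delta).
\]
If $\beta\le\alpha$, exchange $(a,\alpha)$ and $(b,\beta)$ in this line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Fix $(\epsilon_i,\delta_i)$-DP algorithms $M_i$ and two neighboring databases. Let $\mu_j,\nu_j$ be the two distributions of the first $j$ outputs, and let $P_j,Q_j$ be the distributions $P,Q$ for $\epsilon_1,\ldots,\epsilon_j$. We show by induction on $j$ that
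\begin{equation}\label{eq:induct}
\Ov(a\mu_j,b\nu_j)\ge\Ov(aP_j,bQ_j)\prod_{i\le j}(1-\delta_i)\qquad\text{for all }a,b\ge0.
\end{equation}
For $j=0$, both sides are $\min\{a,b\}$. For $j\ge1$, fix the first $j-1$ outputs $v$, and apply Lemma~\ref{lem:step} to $M_j$ with the weights $a\mu_{j-1}(v)$ and $b\nu_{j-1}(v)$. Summing over $v$ gives
\[
\Ov(a\mu_j,b\nu_j)\ge(1-\delta_j)\bigl(\Ov(ap_j\mu_{j-1},\,b\bar p_j\nu_{j-1})+\Ov(a\bar p_j\mu_{j-1},\,bp_j\nu_{j-1})\bigr).
\]
Apply the induction hypothesis to both overlaps on the right. The first yields the terms of $\Ov(aP_j,bQ_j)$ with $j\in S$, and the second yields those with $j\notin S$. This proves \eqref{eq:induct}. When $M_i=\tilde M_{(\epsilon_i,\delta_i)}$ and the inputs are $0,1$, every step is an equality.

Now take $j=k$, $a=1$, and $b=e^t$. By Fact~\ref{fact:dp}, every composition is $(t,\delta_g)$-DP if $G(t)\ge\tau$, and the composition of the $\tilde M_{(\epsilon_i,\delta_i)}$ is not $(t,\delta_g)$-DP if $G(t)<\tau$. So $\Opt=\inf\{t\ge0:G(t)\ge\tau\}$. By continuity, the infimum is attained when it is finite.
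\end{proof}

Because $v$ is fixed before Lemma~\ref{lem:step} is applied, $M_j$ and its pair of databases may depend on $v$. The same proof therefore covers adaptive composition \cite{DRV10}, with $\mu_0=\nu_0$ taken to be the distribution of the adversary's coins.

\section{Hardness of OptComp}\label{sec:hard}

A function in \#P counts the witnesses, of polynomial length, that a polynomial-time verifier accepts. We use completeness in the same sense as \cite{MV16}.

\begin{definition}
A problem is \emph{\#P-easy} if it can be solved in polynomial time with an oracle for some function in \#P. It is \emph{\#P-hard} if an oracle for it lets us compute every function in \#P in polynomial time. It is \emph{\#P-complete} if both hold.
\end{definition}

Throughout this section, $t^*$ denotes the value of $\Opt$. By Theorem~\ref{thm:char},
\begin{equation}\label{eq:inverse}
t^*\le t\iff G(t)\ge\tau\qquad\text{for all }t\ge0.
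\end{equation}

\begin{lemma}\label{lem:easy}
The problem of computing $\Opt$ is \#P-easy.
\end{lemma}

\begin{proof}
We first evaluate $G$ at a rational $u\ge0$ by counting, as in \cite{MV16}. The term of $G(u)$ indexed by $S$ equals
\[
\frac{\exp\bigl(-\max\{\epsilon(S^c),\,\epsilon(S)-u\}\bigr)}{\prod_i(1+e^{-\epsilon_i})}.
\]
All exponents are nonpositive rationals, so this can be computed to $\ell$ bits in time polynomial in $\ell$ and the input length. We can thus compute an integer $n_S\in[0,2^\ell]$ within $1$ of $2^\ell$ times the term. A \#P oracle counts the pairs $(S,j)$ with $1\le j\le n_S$, and the count divided by $2^\ell$ is within $2^{k-\ell}$ of $G(u)$.

To invert $G$, we need a lower bound on its growth. Since $\min\{x,y\}^2\le xy$ for $x,y\ge0$, the square of each term of $G(u)$ is at most $e^{u+E}/Z^2\le e^u/Z$. Hence $G(u)^2\le4^ke^u/Z$. On $[0,E]$, the term $S=[k]$ equals $e^u/Z$, and the other terms are nondecreasing. Therefore
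\begin{equation}\label{eq:growth}
G(u+\gamma)-G(u)\ge\gamma e^u/Z\ge\gamma\,4^{-k}G(u)^2\qquad\text{for }0\le u\le u+\gamma\le E.
\end{equation}

If $\tau>1$, output $\infty$. Otherwise $t^*\in[0,E]$, and we find it by Fact~\ref{fact:search} with $\gamma=2^{-q-1}$. To test $u$, compute an estimate $y$ of $G(u)$ with error at most $\rho=\gamma4^{-k}\tau^2/8$. This takes polynomial time because $\rho$ is a positive rational of polynomial length. If $y<\tau-\rho$, then $G(u)<\tau$, so $t^*>u$. Otherwise $G(u)\ge\tau-2\rho\ge\tau/2$. Then either $u+\gamma>E$, or \eqref{eq:growth} gives $G(u+\gamma)\ge G(u)+2\rho\ge\tau$. In both cases $t^*\le u+\gamma$.
\end{proof}

For hardness we reduce from the ordinary, additive partition problem.

\begin{definition}
In \textsc{\#Partition}, the input is a list of positive integers $z_1,\ldots,z_k$ in binary. The output is the number $N$ of \emph{balanced} sets, meaning sets $S\subseteq[k]$ with $\sum_{i\in S}z_i=\sum_{i\notin S}z_i$.
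\end{definition}

The next fact is standard. We include its proof, which uses the digit encoding of Karp \cite{Kar72}.

\begin{fact}\label{fact:partition}
\textsc{\#Partition} is \#P-hard.
\end{fact}

\begin{proof}
Counting the perfect matchings of a bipartite graph is \#P-hard \cite{Val79}. Given a graph on $[n]$ with $m\ge1$ edges, assign the number $(m+1)^v+(m+1)^w$ to each edge $\{v,w\}$, and let $U$ be the sum of these numbers. Adding them in base $m+1$ causes no carries, so a set of edges has sum $T=\sum_{v\in[n]}(m+1)^v$ exactly when it is a perfect matching. Append two items of sizes $U$ and $2T$. A balanced set now has sum $U+T$, so it is a perfect matching together with the item $U$, or the complement of such a set. Thus $N$ is twice the number of perfect matchings.
\end{proof}

The reduction to $\Opt$ rests on the following identity.

\begin{lemma}\label{lem:identity}
Let $z_1,\ldots,z_k$ be positive integers with $N$ balanced sets, let $h>0$, and put $\epsilon_i=hz_i$. Then
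\begin{equation}\label{eq:identity}
N=\frac{Ze^{-E/2}}{e^h-1}\Bigl((1+e^h)\,G(0)-2\,G(h)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Call $S$ \emph{light} if $\epsilon(S)<\epsilon(S^c)$ and \emph{heavy} if $S^c$ is light. Let $W$ be the sum of $P(S)$ over light sets, and let $0\le t\le h$. A light set contributes $P(S)$ to $G(t)$, and a balanced set contributes $P(S)=e^{E/2}/Z$. For a heavy set, $\epsilon(S)-\epsilon(S^c)$ is a positive integer multiple of $h$. So $P(S)\ge e^hQ(S)$, and the set contributes $e^tQ(S)=e^tP(S^c)$. Altogether,
\[
G(t)=Ne^{E/2}/Z+(1+e^t)\,W.
\]
Eliminating $W$ between $t=0$ and $t=h$ gives \eqref{eq:identity}.
\end{proof}

It remains to obtain the two values of $G$ from the oracle.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:easy} and Fact~\ref{fact:partition}, it is enough to solve \textsc{\#Partition} with an oracle for the restricted problem. Decreasing $\epsilon$ if necessary, assume that it is rational and at most $1$. Given $z_1,\ldots,z_k$, set
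\[
h=\frac{\epsilon}{\sum_iz_i},\qquad\epsilon_i=hz_i,\qquad\delta_i=0.
\]
These are rationals of polynomial length, and $E=\sum_i\epsilon_i=\epsilon$.

For $t\in\{0,h\}$, we approximate $G(t)\in[0,1]$ to within $2\gamma$ by Fact~\ref{fact:search}. To test $u\in(0,1)$, call the oracle with $\delta_g=1-u$, so that $\tau=u$, and obtain $y$ with $\lvert y-t^*\rvert\le\gamma/2$. If $y>t+\gamma/2$, then $t^*>t$, so $G(t)<u$ by \eqref{eq:inverse}. Otherwise $t^*\le t+\gamma$, and \eqref{eq:inverse} gives
\[
G(t)\ge e^{-\gamma}G(t+\gamma)\ge e^{-\gamma}u\ge u-\gamma.
\]

The coefficients of $G(0)$ and $G(h)$ in \eqref{eq:identity} are computable in polynomial time. They have absolute value at most $2^{k+3}/h$, because $Z\le2^ke^E$, $h\le E\le1$, and $e^h-1\ge h$. Computing both coefficients and both values of $G$ to $O(k+\log(1/h))$ bits therefore gives $N$ with error below $1/2$. Rounding recovers $N$ in polynomial time.
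\end{proof}

\end{document}
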